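# The price of transport multi-paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article compares the two ways in which Xia and Sun impose a capacity on ramified transportation: bounding the weight of every edge, and splitting the transport into components of bounded total mass. We prove that the second costs less than three times the first, in every dimension. We then determine how fast the gap closes when each component may carry $K$ times the edge capacity. The worst relative loss has exact order $1/\log K$ in every dimension $m\ge2$, and is asymptotic to $\frac{1-\alpha}{1+\alpha}K^{-1}$ on the line. For a single target, there is no loss once $K$ exceeds a constant depending only on $\alpha$.

*2020 Mathematics Subject Classification:* 49Q22.

*Keywords:* branched transportation, capacity constraint, transport multi-path, quasimetric, self-similar network.

## 1. Introduction

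Ramified optimal transportation studies networks in which it is cheaper to move mass together than separately. Its discrete form goes back to Gilbert [5]. The Eulerian theory was introduced by Xia [10], and the Lagrangian theory by Maddalena, Solimini and Morel [8]. The book [2] gives a general account.

Fix $\alpha\in(0,1)$. Let $\mathbf a,\mathbf b$ be atomic measures on $\mathbb R^m$ of equal mass, where "atomic" always means finitely supported. A *transport path* $G\in Path(\mathbf a,\mathbf b)$ is a finite directed graph with straight edges $e=[e^-,e^+]$ and weights $w(e)>0$ such that
$$\partial G:=\sum_e w(e)(\delta_{e^+}-\delta_{e^-})=\mathbf b-\mathbf a .$$
Its cost is $\mathbf M_\alpha(G)=\sum_e w(e)^\alpha|e|$. Between Radon measures, a transport path is a rectifiable $1$-current $T$ with $\partial T=\mu^+-\mu^-$. Its cost is $\int\theta^\alpha\,d\mathcal H^1$, where $\theta$ is its density. The least cost is denoted by $d_\alpha$.

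In [12], Xia and Sun consider two ways of introducing a capacity $c>0$.

**Problem 0.** Minimize $\mathbf M_\alpha(G)$ over $G\in Path(\mathbf a,\mathbf b)$ with all weights at most $c$.

**Problem 1.** Minimize $\sum_k\mathbf M_\alpha(T_k)$ over *multi-paths* $(T_1,T_2,\dots)$, where
$$T_k\in Path(\mu_k^-,\mu_k^+),\qquad \sum_k\mu_k^\pm=\mu^\pm,\qquad \|\mu_k^-\|=\|\mu_k^+\|\le c .$$

We write $\mathcal E_c$ and $\mathcal P_c$ for the two infima. In our graphs, vertices may coincide and edges may overlap, each edge being charged separately. For $m\ge2$ this convention does not affect $\mathcal E_c$, since overlapping edges can be bent apart. For $m=1$ it makes Problem 0 feasible.

Xia and Sun observe that Problem 0 may have no minimizer, and replace it by Problem 1. The replacement also changes the optimal value, because a component cannot reuse the capacity that it frees by making a delivery.

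**Example 1.1.** On the line, let $c=1$, $\mathbf a=\delta_0+\frac12\delta_2$ and $\mathbf b=\frac12\delta_1+\delta_3$. The optimal path has weights $1,\frac12,1$, so $\mathcal E_1=d_\alpha=2+2^{-\alpha}$. In a multi-path of this cost, each of the three segments would be carried by only one component. It would be the same component throughout, since only mass $\frac12$ can be unloaded at $1$ or loaded at $2$. That component would have mass $\frac32$. As Problem 1 has a minimizer [12], we get $\mathcal P_1>\mathcal E_1$.

With $\mathbf m=\frac12\delta_1+\delta_2$, we have $\mathcal P_1(\mathbf a,\mathbf m)+\mathcal P_1(\mathbf m,\mathbf b)=2+2^{-\alpha}$. Thus $\mathcal P_1$ also violates the triangle inequality.

This leads us to ask how much the replacement can cost, and whether a larger capacity makes up for it.

**Problem 2 (The price of multi-paths).** For $K\ge1$, estimate
$$\Lambda_m(K):=\sup\frac{\mathcal P_{Kc}(\mathbf a,\mathbf b)}{\mathcal E_c(\mathbf a,\mathbf b)},$$
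where the supremum is over $c>0$ and atomic measures $\mathbf a\ne\mathbf b$ of equal mass on $\mathbb R^m$.

Xia and Sun later built the edge capacity into the cost function [13], but we know of no earlier bound on $\Lambda_m$. The closest result appears to be in vehicle routing. Charikar, Khuller and Raghavachari [4] showed that, for a vehicle delivering identical objects, forbidding intermediate drops lengthens the optimal tour by a factor of at most $4$. There the cost does not depend on the load, and the vehicle can reuse its capacity.

We borrow averaging over shifted partitions from Haimovich and Rinnooy Kan [6], and cutting along shifted layers from Baker [1]. Grouping subtrees into loads is standard for a single target [7]. Self-similar optimal trees occur for the Steiner problem in [9].

The results are arranged as follows. After the preliminaries in §2, we show in Theorem 3.2 that
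$$\Lambda_m(1)\le 2^{-\alpha}\,\frac{3+\alpha}{1+\alpha}<3\qquad\text{for all }m .$$
Our main result is proved in §4. By Theorems 4.2 and 4.5, there are constants $C_1,C_2>0$, depending only on $\alpha$, such that
$$\frac{C_1}{\log 2K}\le\Lambda_m(K)-1\le\frac{C_2}{\log 2K}\qquad\text{for all }m\ge2,\ K\ge1. \tag{1.1}$$
The lower bound holds for measures whose unconstrained optimal path already solves Problem 0. In §5 we show that this slow decay needs both several targets and a second dimension. For one target, $\mathcal P_{Kc}\le\mathcal E_c$ when $K\ge4\alpha^{-1/(1-\alpha)}$. On the line,
$$\lim_{K\to\infty}K(\Lambda_1(K)-1)=\kappa:=\frac{1-\alpha}{1+\alpha},\qquad \lim_{\alpha\to0}\Lambda_1(1)=2 .$$
Hence, at equal capacities, the best constant valid for all $\alpha$ is $2$ on the line. In higher dimensions it lies in $[2,3]$, and we do not determine it.

## 2. Preliminaries

### 2.1. Known facts about transport paths

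A *gauge* is a continuous, concave, increasing function $g$ on $[0,\infty)$ with $g(0)=0$. Every gauge is subadditive. We write $\mathbf M_g(G)=\sum_eg(w(e))|e|$. We use the following results, the last two only in Corollary 4.3.

(a) Between atomic measures, $d_\alpha$ is attained by a finite graph whose weights do not exceed the total mass [10, 2].

(b) In Problem 1 it suffices to use fewer than $2\|\mu^-\|/c+1$ components [12, Lemma 3.2].

(c) The cost $d_\alpha$ is weakly lower semicontinuous on pairs of measures supported in a fixed compact set [10, 3].

(d) Let $g$ be a gauge, and let $T\in Path(\mu^-,\mu^+)$ have finite mass, compact support and density $\theta$. Then there are atomic measures $\mathbf a_n\rightharpoonup\mu^-$, $\mathbf b_n\rightharpoonup\mu^+$, supported in a fixed compact set, and graphs $G_n\in Path(\mathbf a_n,\mathbf b_n)$ with $\limsup_n\mathbf M_g(G_n)\le\int g(\theta)\,d\mathcal H^1$ [3].

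By (a) and (b), multi-paths between atomic measures may be taken to be finite families of graphs with weights at most $c$. Taking their union gives
$$d_\alpha\le\mathcal E_c\le\mathcal P_c. \tag{2.1}$$
The cost $\mathcal P_c$ is nonincreasing in $c$ and subadditive under sums of pairs of measures. By orthogonal projection, none of these costs changes when the ambient space is enlarged. In particular, $\Lambda_m$ is nondecreasing in $m$.

### 2.2. Transport forests

**Definition 2.1.** A graph $F\in Path(\mathbf a,\mathbf b)$ is a *transport forest* if:

1. it has no undirected cycle, and each vertex has degree one or three;
2. inflow equals outflow at each vertex of degree three;
3. $\mathbf a$ is the sum of $w(e)\delta_{e^-}$ over edges starting at a leaf, and $\mathbf b$ is the sum of $w(e)\delta_{e^+}$ over edges ending at a leaf.

**Lemma 2.2.** *For every gauge $g$ and every $G\in Path(\mathbf a,\mathbf b)$, there is a transport forest $F\in Path(\mathbf a,\mathbf b)$ with $\mathbf M_g(F)\le\mathbf M_g(G)$. It has one leaf for each atom of $\mathbf a$ and one for each atom of $\mathbf b$.*

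*Proof.* We cancel cycles as in [10]. Identify coincident vertices and discard loops. If there is an undirected cycle, add a circulation of size $t$ along it. The values of $t$ that keep all weights nonnegative form a closed interval other than $\mathbb R$. The cost is concave and nonnegative on this interval, so it is least at an endpoint, where an edge disappears. Repeating this gives a forest.

Attach a pendant edge of length zero for each atom, so that all old vertices are balanced. A vertex of degree at least four has two edges that both enter or both leave. Join these at a new vertex, and connect it to the old one by an edge of length zero. Repeat until all degrees are at most three. Finally, delete isolated vertices and replace the two edges at each vertex of degree two by a single segment. None of these steps increases the cost. ∎

A *subflow* of $F$ is a nonnegative function $f$ on the edges that is balanced at each vertex of degree three. It determines a source and a target measure at the leaves, whose common mass is denoted by $\|f\|$. If $w=\sum_kf_k$ with $\|f_k\|\le c$, then
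$$\mathcal P_c(\mathbf a,\mathbf b)\le\sum_e|e|\sum_kf_k(e)^\alpha. \tag{2.2}$$

Root each tree of $F$ at a leaf. Each vertex of degree three then has a parent edge $e$ and two child edges $e',e''$. With the children suitably named, the vertex is of one of two types:
$$\text{dividing: } w(e)=w(e')+w(e''),\qquad\qquad \text{adding: } w(e')=w(e)+w(e'').$$
Subflows are the nonnegative functions satisfying the same relations. An edge is called *new* if it is a root edge or the edge $e''$ at an adding vertex.

A *branch* is a set of edges obtained from one edge $e_0$ by repeatedly adjoining both children of an edge already present. Its *terminal* edges are those with no child in the branch. Replacing an edge by its children changes the sum of a subflow $f$ by $0$ at a dividing vertex, and by $2f(e'')$ at an adding vertex. Hence, in every branch,
$$\sum_{e\text{ terminal}}f(e)=f(e_0)+2\sum_{e\text{ new},\ e\ne e_0}f(e). \tag{2.3}$$
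Apply this to each whole tree. Since the sum of $f$ over all leaves is $2\|f\|$, we obtain
$$\|f\|=\sum_{e\text{ new}}f(e). \tag{2.4}$$

### 2.3. Labelings

A *labeling* assigns to each edge a finite union $A_e\subset\mathbb R$ of intervals of the form $[x,y)$, with total length $|A_e|=w(e)$. We require $A_e=A_{e'}\sqcup A_{e''}$ at dividing vertices, and $A_{e'}=A_e\sqcup A_{e''}$ at adding vertices. For every interval $J$,
$$f_J(e):=|A_e\cap J|$$
is then a subflow with $f_J\le|J|$. The labeling is *injective* if the new edges have disjoint labels. In that case (2.4) gives $\|f_J\|\le|J|$.

There is always a labeling by single intervals, although it need not be injective. Start from each root, cut the interval at dividing vertices, and prolong it at adding vertices.

The *random grid of size $c$* consists of the intervals $J_k=[U+kc,U+(k+1)c)$, $k\in\mathbb Z$, with $U$ uniform in $[0,c)$. For an interval $I$ of length $t$,
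$$\mathbb E\sum_k|I\cap J_k|^\alpha=\frac1c\int_{\mathbb R}|I\cap[u,u+c)|^\alpha du=g_c(t):=\begin{cases}t^\alpha(1+\kappa t/c),&t\le c,\\ c^{\alpha-1}(t+\kappa c),&t\ge c.\end{cases} \tag{2.5}$$
The function $g_c$ is a gauge. Indeed, $g_c(t)=c^\alpha g_1(t/c)$, both one-sided derivatives of $g_1$ at $1$ equal $1$, and $g_1''(t)=-\alpha(1-\alpha)t^{\alpha-2}(1-t)$ on $(0,1)$.

## 3. Comparison at equal capacities

In this section we show that $\Lambda_m(1)<3$. The main step is to find an injective labeling in which each edge receives at most two intervals on average.

**Lemma 3.1.** *Every transport forest has a random injective labeling in which $A_e$ is a disjoint union of $n_e$ intervals, with $\mathbb E\,n_e\le2$ for every edge $e$.*

*Proof.* Reserve infinitely many disjoint intervals of length $\|\mathbf a\|$, called *tapes*. Each tape is used from left to right, and unused tape is consumed only to label new edges. By (2.4), no tape runs out.

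We proceed away from the roots. Each edge $e$ receives a list $(I_1,\dots,I_n)$ of $n=n_e$ disjoint intervals, possibly empty, whose union is $A_e$. It also *owns* a tape, and $I_n$ ends where the used part of that tape ends. A root edge owns a fresh tape and receives its first $w(e)$ units, so $n_e=1$.

At an adding vertex, let $I$ be the next $w(e'')$ units of the tape owned by $e$. The edge $e'$ inherits this tape and receives $(I_1,\dots,I_{n-1},I_n\cup I)$. The edge $e''$ owns a fresh tape and receives $(I,\emptyset)$, the empty interval lying at the start of that tape. Thus $n_{e'}=n_e$ and $n_{e''}=2$.

At a dividing vertex, select a child $e^*$. Cut some $I_j$ into a left part $I_j^-$ and a right part $I_j^+$ so that
$$|I_1|+\dots+|I_{j-1}|+|I_j^-|=w(e^*).$$
Give $e^*$ a fresh tape and the list $(I_1,\dots,I_{j-1},I_j^-,\emptyset)$. Give the other child the old tape and the list $(I_j^+,I_{j+1},\dots,I_n)$. Then
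$$n_{e'}+n_{e''}=n_e+2,\qquad n_{e^*}\ge2 .$$

Select $e^*=e'$ with probability $p$, independently of earlier choices, and assume inductively that $\mathbb E\,n_e\le2$. The number $\mathbb E\,n_{e'}$ is affine in $p$. It is at least $2$ when $p=1$, and at most $\mathbb E\,n_e\le2$ when $p=0$. Choose $p$ so that it equals $2$. Then $\mathbb E\,n_{e''}=\mathbb E\,n_e\le2$, which completes the induction. The labeling is injective because new edges receive only unused tape. ∎

**Theorem 3.2.** *For every $c>0$ and every $G\in Path(\mathbf a,\mathbf b)$,*
$$\mathcal P_c(\mathbf a,\mathbf b)\le\sum_e2g_c\big(w(e)/2\big)\,|e|. \tag{3.1}$$
*Consequently,*
$$\mathcal E_c(\mathbf a,\mathbf b)\le\mathcal P_c(\mathbf a,\mathbf b)\le2^{-\alpha}\,\frac{3+\alpha}{1+\alpha}\;\mathcal E_c(\mathbf a,\mathbf b).$$

*Proof.* Since $t\mapsto2g_c(t/2)$ is a gauge, Lemma 2.2 reduces (3.1) to transport forests. Take the labeling of Lemma 3.1 and an independent random grid of size $c$. The subflows $f_k=f_{J_k}$ sum to $w$ and have mass at most $c$.

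Fix $e$, and let $p+qt$ be the tangent line to $g_c$ at $w(e)/2$. It lies above $g_c$, and in particular $p\ge0$. By subadditivity of $t^\alpha$ and (2.5),
$$\mathbb E\sum_kf_k(e)^\alpha\le\mathbb E\sum_{i=1}^{n_e}g_c(|I_i|)\le p\,\mathbb E\,n_e+qw(e)\le2g_c(w(e)/2).$$
Now (2.2) gives (3.1). For $t\le c$ we have $2g_c(t/2)\le2^{1-\alpha}(1+\kappa/2)t^\alpha$. Together with (2.1), this proves the second claim. ∎

It follows that $\mathcal P_c$ is a quasimetric, a notion studied in this context in [11], and that Problem 0 gives the metric it induces.

**Corollary 3.3.** *The infimum of $\sum_{i=1}^n\mathcal P_c(\mathbf a_{i-1},\mathbf a_i)$ over all finite chains of atomic measures $\mathbf a=\mathbf a_0,\dots,\mathbf a_n=\mathbf b$ equals $\mathcal E_c(\mathbf a,\mathbf b)$. In particular, every such sum is at least $\frac13\mathcal P_c(\mathbf a,\mathbf b)$.*

*Proof.* Taking unions of graphs shows that $\mathcal E_c$ satisfies the triangle inequality. By (2.1), every sum is therefore at least $\mathcal E_c(\mathbf a,\mathbf b)$.

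Conversely, let $G$ be admissible in Problem 0. Identify coincident vertices and remove directed cycles by decreasing weights. Order the edges so that those entering a vertex precede those leaving it, and move the mass along one edge at a time. The intermediate measures are nonnegative. The step along $e$ costs at most $w(e)^\alpha|e|$, since mass at rest forms components of cost zero. ∎

The theorem also determines $\mathcal P_c$ up to an absolute factor in terms of $d_\alpha$ and the Monge cost $W_1$.

**Corollary 3.4.** *For atomic measures of equal mass,*
$$\max\{d_\alpha,\ c^{\alpha-1}W_1\}\le\mathcal P_c\le6\,d_\alpha+3\,c^{\alpha-1}W_1 .$$

*Proof.* By scaling, let $c=1$. The lower bound follows from (2.1) and $t^\alpha\ge t$ on $[0,1]$.

For the upper bound, replace the weights of an optimal path by their fractional parts. The resulting graph $G'$ satisfies $\sum_e w'(e)|e|\le\mathbf M_\alpha(G')\le d_\alpha$. The measure $\mathbf b-\mathbf a-\partial G'$ has integer coefficients and Kantorovich norm at most $W_1+d_\alpha$. Adding an optimal matching of its unit masses to $G'$ gives $\mathcal E_1\le2d_\alpha+W_1$. Now apply Theorem 3.2. ∎

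## 4. Multi-paths with enlarged capacity

This section proves (1.1).

### 4.1. The upper bound

Even when the weights are bounded, the mass served by a branch can grow exponentially with its depth. We measure depth by a clock which controls both this growth and the rate at which old mass is diluted. Put
$$\phi(x)=x^\alpha+(1-x)^\alpha-1,\qquad 0\le x\le1 .$$

**Lemma 4.1.** *Let $F\in Path(\mathbf a,\mathbf b)$ be a transport forest with weights at most $B$. For every $\tau>0$,*
$$\mathcal P_{B\exp(2\tau)}(\mathbf a,\mathbf b)\le\Big(1+\frac{1-\alpha^2}{\alpha\tau}\Big)\mathbf M_\alpha(F).$$

*Proof.* To each edge we assign a time $t(e)$ and a measure $\nu_e$ of mass $w(e)$ on $[0,t(e)]$.

- For a root edge, $t(e)=0$ and $\nu_e=w(e)\delta_0$.
- At a dividing vertex, both children have time $t(e)$, and they share $\nu_e$ in proportion to their weights.
- At an adding vertex,
$$t(e')=t(e'')=t(e)+\log\frac{w(e')}{w(e)},\qquad\nu_{e''}=w(e'')\delta_{t(e'')},\qquad\nu_{e'}=\nu_e+\nu_{e''}.$$

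Let $J_j=[s_j,s_{j+1})$ be a random grid of size $\tau$. The functions $f_j(e)=\nu_e(J_j)$ are subflows with sum $w$.

*Step 1: each $f_j$ is a sum of subflows with disjoint supports and mass at most $B\exp(2\tau)$.*

The sum of $w\exp(-2t)$ over two children is at most its value on their parent. At a dividing vertex there is equality. At an adding vertex, the claim is the inequality $(2w(e')-w(e))\,w(e)\le w(e')^2$. Hence every branch whose times all lie in $J_j$ satisfies
$$\sum_{e\text{ terminal}}w(e)\le B\exp(2\tau). \tag{4.1}$$

The subflow $f_j$ vanishes outside the subgraph formed by the edges with $t(e)\ge s_j$. Let $f$ be its restriction to a connected component of this subgraph. Then $f$ is a subflow. By (2.4), $\|f\|$ is the total weight of the new edges of that component with time in $J_j$. We may assume that there is such an edge. There are two cases.

If the component is a whole tree, its edges with time in $J_j$ form one branch, starting at the root. By (2.3) and (4.1), $\|f\|\le B\exp(2\tau)$.

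Otherwise, the component consists of the children $e',e''$ at an adding vertex and all their descendants. Its edges with time in $J_j$ form two branches, starting at $e'$ and $e''$. The edge $e'$ is not new, and $w(e')\ge w(e'')$. By (2.3), the terminal edges of the two branches have total weight at least $2\|f\|$. So (4.1) again gives $\|f\|\le B\exp(2\tau)$.

*Step 2: the expected cost.*

Let $p_e(s)=\nu_e((-\infty,s))/w(e)$. We claim that
$$p_e(s)\le\exp(s-t(e))\qquad\text{for all }s. \tag{4.2}$$
This is trivial for $s>t(e)$, it holds on new edges, and it is inherited at dividing vertices. At an adding vertex and for $s\le t(e')$,
$$\nu_{e'}((-\infty,s))=\nu_e((-\infty,s))\le w(e)\exp(s-t(e))=w(e')\exp(s-t(e')).$$
So (4.2) follows by induction.

By concavity, $(y-x)^\alpha\le y^\alpha+(1-x)^\alpha-1$ for $0\le x\le y\le1$. Apply this to consecutive terms of the sequence $p_e(s_j)$, which rises from $0$ to $1$. Summing gives
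$$\sum_jf_j(e)^\alpha\le w(e)^\alpha\Big(1+\sum_j\phi(p_e(s_j))\Big).$$
We have $\phi(x)\le x^\alpha-\alpha x$, and the right side is increasing on $[0,1]$. Also $\phi(p_e(s))=0$ for $s>t(e)$. Therefore (4.2) gives
$$\mathbb E\sum_j\phi(p_e(s_j))=\frac1\tau\int_{-\infty}^{t(e)}\phi(p_e(s))\,ds\le\frac1\tau\int_0^1(x^\alpha-\alpha x)\frac{dx}x=\frac{1-\alpha^2}{\alpha\tau}.$$
The splitting in Step 1 does not change the cost, so (2.2) completes the proof. ∎

The reduction to forests may increase the weights. We restore a bound on them before applying the lemma.

**Theorem 4.2.** *For all $B,\tau>0$ and $G\in Path(\mathbf a,\mathbf b)$,*
$$\mathcal P_{B\exp(2\tau)}(\mathbf a,\mathbf b)\le\Big(1+\frac{1-\alpha^2}{\alpha\tau}\Big)\mathbf M_{g_B}(G). \tag{4.3}$$
*Consequently, for all $m$ and all $K>1$,*
$$\Lambda_m(K)\le\Big(1+\frac{4(1-\alpha^2)}{\alpha\log K}\Big)\Big(1+\frac\kappa{\sqrt K}\Big). \tag{4.4}$$

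*Proof.* By Lemma 2.2, assume that $G$ is a transport forest, and label it by single intervals. By (2.5), some position of the grid of size $B$ splits $w$ into subflows $f_k\le B$ of total cost at most $\mathbf M_{g_B}(G)$.

In each $f_k$, delete the edges of weight zero and suppress the vertices of degree two. This gives a transport forest with the same source and target, weights at most $B$, and no larger cost. Applying Lemma 4.1 to these forests and adding the results proves (4.3).

For (4.4), take $B=c\sqrt K$ and $\tau=\frac14\log K$, and note that $g_B(t)\le(1+\kappa/\sqrt K)t^\alpha$ for $t\le c$. ∎

Using Theorem 3.2 for $K\le2$ and (4.4) for $K>2$, we obtain the upper bound in (1.1). Both estimates extend to general measures.

**Corollary 4.3.** *Let $\mu^\pm$ be compactly supported Radon measures. Let $T\in Path(\mu^-,\mu^+)$ have compact support and density at most $c$. Then*
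$$\mathcal P_c(\mu^-,\mu^+)\le2^{-\alpha}\,\frac{3+\alpha}{1+\alpha}\,\mathbf M_\alpha(T).$$
*For $K>1$, $\mathcal P_{Kc}(\mu^-,\mu^+)$ is at most $\mathbf M_\alpha(T)$ times the right side of (4.4).*

*Proof.* We may assume that $\mathbf M_\alpha(T)<\infty$, so that $T$ has finite mass. For each capacity, the multi-path cost is weakly lower semicontinuous on measures in a fixed compact set. Indeed, by (b) we may fix the number of components, pass to weak limits of their sources and targets, and apply (c). Now apply (3.1) and (4.3) to the graphs given by (d) for the corresponding gauges. Pass to the limit, and then use $\theta\le c$. ∎

### 4.2. The lower bound

We construct a self-similar optimal path with $L$ levels of equal cost. Its weights will be exponentially small compared with its total mass. Nevertheless, every balanced splitting will cost a fixed fraction of one level.

The building block is a disk with two holes. For small $s>0$, let $D_0=\{z\in\mathbb R^2:|z|\ge1\}$. Let $D_1,D_2$ be the closed disks of radius $\lambda=s^2$ centered at $(-s,\frac12)$ and $(s,\frac12)$, and put $\Omega=\mathbb R^2\setminus(D_0\cup D_1\cup D_2)$.

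A *connector* with load $u=(u_1,u_2)\in\mathbb R^2$ is a weighted directed graph in the plane that is balanced at each vertex in $\Omega$, and whose vertices in $D_i$ have total net outflow $u_i$ for $i=1,2$. Let $\Phi(u)$ be the infimum of $\mathbf M_\alpha$ over these graphs. Set
$$\bar u=(\tfrac12,\tfrac12),\qquad\Delta(u)=\Phi(u)+\Phi(\bar u-u)-\Phi(\bar u).$$

**Lemma 4.4.** *For sufficiently small $s$, depending only on $\alpha$, the following hold.*

1. *The value $\Phi(\bar u)$ is attained by a Y-shaped path $Y$ from $\frac12\delta_{p_1}+\frac12\delta_{p_2}$ to $\delta_{p_0}$, for some points $p_i\in\partial D_i$.*
2. *The function $\Delta$ is continuous, tends to infinity as $|u|\to\infty$, and is positive except at its zeros $0$ and $\bar u$.*

*Proof.* Put $u_0=-u_1-u_2$. In a connector, regard all vertices in $D_i$ as one *node* $i$, without moving any edge. Discard loops and cancel cycles as in Lemma 2.2. What remains is a forest whose leaves are among the three nodes. It is therefore empty, a path, or a subdivided three-armed star, and its weights are determined by $u$. Its cost is at least one of the four numbers
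$$\Phi_Y(u)=\min_{|z|\le1}\sum_{i=0}^2|u_i|^\alpha\operatorname{dist}(z,D_i),\qquad\Phi_j(u)=\sum_{i\ne j}|u_i|^\alpha\operatorname{dist}(D_i,D_j)\quad(j=0,1,2).$$
Each of these is the cost of a connector, so $\Phi$ is their minimum. Thus $\Phi$ is continuous, $\alpha$-homogeneous and positive away from $0$. This gives the continuity and growth of $\Delta$.

Let $\beta=2^{1-\alpha}\in(1,2)$. Testing with $z=(0,\frac12+s/\sqrt{\beta^2-1})$ gives
$$\Phi_Y(\bar u)\le\tfrac12+s\sqrt{\beta^2-1}.$$
On the other hand, $\operatorname{dist}(D_i,D_0)\ge\frac12-2s^2$ for $i=1,2$, and $\operatorname{dist}(D_1,D_2)=2s-2s^2$. Hence
$$\Phi_0(\bar u)\ge\beta(\tfrac12-2s^2),\qquad\Phi_1(\bar u)=\Phi_2(\bar u)\ge\tfrac12+\beta s-4s^2 .$$
For small $s$, we get $\Phi(\bar u)=\Phi_Y(\bar u)<\Phi_j(\bar u)$ for every $j$. A minimizing $z$ must then lie in $\Omega$. Taking $p_i$ to be a point of $D_i$ nearest to $z$ proves (1).

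Now let $u+v=\bar u$ with $u,v\ne0$. Choose minimizing connectors for $u$ and $v$ of the above forms, with edges of positive weight and length. Each is a tree joining at least two nodes. Their union, glued only at the nodes, is a connector with load $\bar u$ and cost $\Phi(u)+\Phi(v)$.

If the union contains a cycle, its cost is strictly concave under small circulations, so it is not minimizing. Otherwise the two trees share exactly one node $j$, and the union is a path through that node. Its cost is then at least $\Phi_j(\bar u)>\Phi(\bar u)$. In both cases $\Delta(u)>0$. ∎

**Theorem 4.5.** *There is $\varepsilon_\alpha>0$ with the following property. For every integer $L\ge1$, there are atomic measures $\mathbf a,\mathbf b$ on $\mathbb R^2$, with disjoint supports and common mass $M$, and an $\alpha$-optimal path $G\in Path(\mathbf a,\mathbf b)$ with weights at most $2^{1-L}M$, such that*
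$$\mathcal P_{M/3}(\mathbf a,\mathbf b)\ge\Big(1+\frac{\varepsilon_\alpha}L\Big)\mathbf M_\alpha(G).$$
*Consequently, $\Lambda_m(K)\ge1+\varepsilon_\alpha/\lceil\log_26K\rceil$ for all $m\ge2$ and $K\ge1$.*

*Proof.* Fix $s$ as in Lemma 4.4, with $2\lambda<1$, and put $R=(2\lambda)^{-1/\alpha}>1$.

*Step 1: the construction.* For $i=1,2$, let $S_i$ be a similarity of ratio $\lambda$ that maps the closed unit disk onto $D_i$ and maps $p_0$ to $p_i$. For a word $\omega=\omega_1\cdots\omega_j$ in the letters $1,2$, let $S_\omega=S_{\omega_1}\circ\dots\circ S_{\omega_j}$. Denote by $D_\omega$, $\Omega_\omega$ and $x_\omega$ the images under $S_\omega$ of the closed unit disk, of $\Omega$ and of $p_0$. The open sets $\Omega_\omega$ are pairwise disjoint and contain none of the points $x_{\omega'}$.

Let $G$ be the union, over $|\omega|<L$, of the paths $S_\omega(Y)$ with weights multiplied by $R^{|\omega|}$. The path indexed by $\omega$ carries mass $\frac12R^{|\omega|}$ from each of $x_{\omega1},x_{\omega2}$ to $x_\omega$. Thus $G\in Path(\mathbf a,\mathbf b)$, where
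$$\mathbf a=\tfrac12R^{L-1}\sum_{|\omega|=L}\delta_{x_\omega},\qquad\mathbf b=\delta_{p_0}+\sum_{0<|\omega|<L}\big(R^{|\omega|}-\tfrac12R^{|\omega|-1}\big)\delta_{x_\omega}.$$
The total mass is $M=(2R)^{L-1}$, and the largest weight is $R^{L-1}=2^{1-L}M$. Since $\lambda R^\alpha=\frac12$,
$$\mathbf M_\alpha(G)=\sum_{|\omega|<L}2^{-|\omega|}\Phi(\bar u)=L\,\Phi(\bar u).$$
Note also that $(\mathbf a-\mathbf b)(D_{\omega i})=\frac12R^{|\omega|}$ for $|\omega|<L$.

*Step 2: the cost of a splitting.* Write $\mathbf a=\mathbf a'+\mathbf a''$ and $\mathbf b=\mathbf b'+\mathbf b''$ with nonnegative parts and $\|\mathbf a'\|=\|\mathbf b'\|$. Let $G'\in Path(\mathbf a',\mathbf b')$ and $G''\in Path(\mathbf a'',\mathbf b'')$. With $\sigma=\mathbf a'-\mathbf b'$, define
$$u(\omega)=R^{-|\omega|}\big(\sigma(D_{\omega1}),\sigma(D_{\omega2})\big),\qquad|\omega|<L .$$

Identify coincident vertices of $G'$, and subdivide its edges where they meet the circles $\partial D_{\omega'}$, $|\omega'|\le L$. After rescaling, the edges with interior in $\Omega_\omega$ form a connector with load $u(\omega)$. They therefore cost at least $2^{-|\omega|}\Phi(u(\omega))$. The same holds for $G''$ with load $\bar u-u(\omega)$. Summing over $\omega$ gives
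$$\mathbf M_\alpha(G')+\mathbf M_\alpha(G'')\ge L\,\Phi(\bar u)+\sum_{|\omega|<L}2^{-|\omega|}\Delta(u(\omega)). \tag{4.5}$$
Taking $G''$ empty shows that $G$ is $\alpha$-optimal.

*Step 3: balanced splittings.* Suppose that $M/3\le\|\mathbf a'\|\le2M/3$, and let $\eta=1/(8R)$. Call $\omega$ *white* if $|u(\omega)|_\infty\le\eta$, *black* if $|u(\omega)-\bar u|_\infty\le\eta$, and *grey* otherwise. Exchanging the two parts of the splitting exchanges white and black. By Lemma 4.4, there is $\delta>0$, depending only on $\alpha$, such that $\Delta(u(\omega))\ge\delta$ for every grey word.

A black word $\omega$ cannot have a white child $\omega i$. Otherwise,
$$(\tfrac12-\eta)R^{|\omega|}\le\sigma(D_{\omega i})=\sigma(D_{\omega i1})+\sigma(D_{\omega i2})-\mathbf b'(\{x_{\omega i}\})\le2\eta R^{|\omega|+1}=\tfrac14R^{|\omega|},$$
which contradicts $\eta<\frac18$. By symmetry, a white word cannot have a black child.

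Choose a word $\omega$ of length $L-1$ uniformly at random. Let $q$ be the probability that some prefix of $\omega$ is grey, counting the empty word and $\omega$ itself. The last sum in (4.5) is at least $\delta q$.

If the empty word is grey, then $q=1$. Otherwise we may assume that it is white, so that $\omega$ is white unless it has a grey prefix. The random variable
$$u_1(\omega)+u_2(\omega)=R^{1-L}\,\mathbf a'(\{x_{\omega1},x_{\omega2}\})$$
lies in $[0,1]$, has mean $\|\mathbf a'\|/M\ge\frac13$, and is at most $\frac14$ when $\omega$ is white. Hence $q\ge\frac1{12}$, and
$$\mathbf M_\alpha(G')+\mathbf M_\alpha(G'')\ge L\,\Phi(\bar u)+\delta/12 .$$

*Step 4: conclusion.* The components of a multi-path of capacity $M/3$ can be collected into two groups with masses in $[M/3,2M/3]$. Applying Step 3 to the unions of these groups gives the first claim, with $\varepsilon_\alpha=\delta/(12\Phi(\bar u))$.

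For the second, take $L=\lceil\log_26K\rceil$ and $c=2^{1-L}M$. Then $Kc\le M/3$ and $\mathcal E_c(\mathbf a,\mathbf b)=\mathbf M_\alpha(G)$. ∎

## 5. Case studies: Single target and the real line

The construction above uses many targets and two dimensions. We now show that the logarithm disappears if either is given up.

**Proposition 5.1.** *If $\mathbf b$ is a single atom and $K\ge4\alpha^{-1/(1-\alpha)}$, then $\mathcal P_{Kc}(\mathbf a,\mathbf b)\le\mathcal E_c(\mathbf a,\mathbf b)$.*

*Proof.* Let $c=1$. Define a gauge by $g(t)=t^\alpha$ for $t\le1$ and $g(t)=1+\alpha(t-1)$ for $t\ge1$. Then $\mathbf M_g=\mathbf M_\alpha$ on graphs admissible in Problem 0. It therefore suffices to show that $\mathcal P_K\le\mathbf M_g(F)$ for the forests $F$ given by Lemma 2.2.

Such an $F$ is a single tree, which we root at its target leaf. By (2.4), it has no adding vertex. Its labeling by single intervals is thus injective, and any two labels are nested or disjoint. Call a label *short* if its length is at most $K/2$.

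Take a random grid of size $K/2$. Move each grid point lying in a maximal short label to the left end of that label. The resulting points cut $\mathbb R$ into intervals of length at most $K$, which define subflows of mass at most $K$.

No short label is cut, so an edge with a short label costs $w^\alpha\le g(w)$ per unit length. Any other label is cut into $N$ pieces, where $N-1$ is at most the number of original grid points in it. Thus $\mathbb EN\le1+2w/K\le4w/K$. By concavity, the expected cost per unit length is at most
$$(\mathbb EN)^{1-\alpha}w^\alpha\le(4/K)^{1-\alpha}w\le\alpha w\le g(w).$$
Now apply (2.2). ∎

**Theorem 5.2.** *For every $K\ge1$ we have $\Lambda_1(K)\le1+\kappa/K$. Moreover,*
$$\lim_{K\to\infty}K(\Lambda_1(K)-1)=\kappa,\qquad\lim_{\alpha\to0}\Lambda_1(1)=2 .$$

*Proof.* Number the mass of $\mathbf a$ from left to right by $[0,\|\mathbf a\|)$, and likewise the mass of $\mathbf b$. Take a random grid $(J_k)$ of size $Kc$. Let the $k$-th component carry the part of $\mathbf a$ numbered by $J_k$ to the corresponding part of $\mathbf b$. Its density at $x$ is $|I_x\cap J_k|$, where $I_x$ is the interval between $\mathbf a((-\infty,x])$ and $\mathbf b((-\infty,x])$.

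In any $G\in Path(\mathbf a,\mathbf b)$, the edges covering $x$ have total weight at least $|I_x|$. Hence (2.5) and subadditivity give
$$\mathcal P_{Kc}(\mathbf a,\mathbf b)\le\int g_{Kc}(|I_x|)\,dx\le\mathbf M_{g_{Kc}}(G).$$
If $w\le c$, the right side is at most $(1+\kappa/K)\mathbf M_\alpha(G)$. This proves the upper bound.

For the two limits, let $c=1$, $n\ge4$ and $h=n^{-2}$, and let $L$ be a multiple of $n$. Let $G$ have the edges $[j,j+1]$, $0\le j<L$, with weights
$$w_j=1-h\,(j\bmod n).$$
Let $\mathbf a,\mathbf b$ be the negative and positive parts of $\partial G$. Then $\mathcal E_1\le\sum_jw_j^\alpha\le L$.

In a multi-path of capacity $K$, let $p_{k,j}$ be the signed flow of component $k$ across $(j,j+1)$, with $p_{k,-1}=0$. The cost is at least $\sum_{k,j}|p_{k,j}|^\alpha$, and for $0\le j<L$,
$$\sum_kp_{k,j}=w_j,\qquad p_{k,j}\ge p_{k,j-1}-h,\qquad\sum_{i=0}^{L-1}(p_{k,i}-p_{k,i-1})_+\le K. \tag{5.1}$$

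*The limit $K\to\infty$.* Put
$$X_j=\sum_k|p_{k,j}|^\alpha-w_j^\alpha,\qquad X=\sum_jX_j,\qquad\psi_j(p)=|p|^\alpha+|w_j-p|^\alpha-w_j^\alpha .$$
By subadditivity, $X_j\ge\psi_j(\sum_{k\in I}p_{k,j})\ge0$ for every set $I$ of components. Choose $\delta=\delta(n,\alpha)>0$ so that $\psi_j(p)<\delta$ only when $p$ is within $h$ of $0$ or of $w_j$.

Call $j$ *pure* if $X_j<\delta$. For a pure index, every subset sum of the $p_{k,j}$ is within $h$ of $0$ or of $w_j$. Since $w_j>3h$, exactly one component $k(j)$ has flow within $h$ of $w_j$, and all others have flow within $h$ of $0$.

At most $X/\delta$ indices are not pure. So at least $L/n-1-X/\delta$ of the indices $j=n,2n,\dots,L-n$ have both $j-1$ and $j$ pure. At such an index, (5.1) forces $k(j-1)=k(j)$, and the flow of this component rises by at least $(n-3)h$. The number $N$ of distinct components $k(j)$ therefore satisfies
$$NK\ge(n-3)h\,(L/n-1-X/\delta).$$

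There are at least $N-1$ pairs of consecutive pure indices $j<j'$ with $k(j)\ne k(j')$. Between them, the flow of $k(j)$ falls from at least $(n^2-n)h$ to at most $h$, losing at most $h$ per step. It thus visits each interval $(ih,(i+1)h]$, $1\le i<n^2-n$, at an index in $[j,j')$. These indices contribute at least $n^2\kappa_n$ to $X$, where
$$\kappa_n=h\sum_{i=1}^{n^2-n-1}\ \min_{0\le l<n}\ \min_{[ih,(i+1)h]}\psi_l .$$
As $n\to\infty$, the functions $\psi_l$ converge uniformly to $\phi$ on $[0,1]$, so $\kappa_n\to\int_0^1\phi=\kappa$.

Combining the estimates, we find
$$X\ge\frac{(n-3)\kappa_n}K\Big(\frac Ln-1-\frac X\delta\Big)-n^2\kappa_n .$$
Solving for $X$ and letting $L\to\infty$ gives
$$\Lambda_1(K)-1\ge\frac{(1-3/n)\,\kappa_n}{K+n\kappa_n/\delta}.$$
Now multiply by $K$, let $K\to\infty$, and then let $n\to\infty$.

*The limit $\alpha\to0$.* Fix $n$ and $L$, and let $K=1$. By (b), the number of components may be bounded independently of $\alpha$. Along any sequence $\alpha\to0$, a subsequence of the flows of optimal multi-paths converges to numbers $p_{k,j}$ satisfying (5.1). The lower limit of the costs is at least
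$$\#\{(k,j):p_{k,j}\ne0\}\ge2L-\#Z,$$
where $Z$ is the set of indices $j$ at which exactly one component has nonzero flow.

Divide $Z$ into *runs*, meaning maximal strings of successive elements carried by the same component. By (5.1), successive runs are at least $n^2-n$ apart. So there are at most $1+L/(n^2-n)$ runs.

At the start of a run, its component has flow at least $1-(n-1)h$. By (5.1), the values $w_j$ along the run rise by at most $(n-1)h$ in total, and hence fall by at most $2(n-1)h$. They therefore change at most $3(n-1)$ times. When $w_j$ does not change, the index advances by at least $n$. Thus
$$\#Z\le\frac Ln+3n\Big(1+\frac L{n^2-n}\Big).$$
Letting $L\to\infty$ and then $n\to\infty$ gives $\liminf_{\alpha\to0}\Lambda_1(1)\ge2$. Since $\Lambda_1(1)\le1+\kappa<2$, the proof is complete. ∎
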